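# A truncated regularized Newton method with cuts for singular convex minimization without an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Li (Comput. Optim. Appl. 43:119–131, 2009) proved that a truncated regularized Newton method for convex minimization converges quadratically near a solution where a local error bound holds. We remove the error bound and determine the rate that remains attainable. Let $\delta$ be the nullity of the Hessian at a solution minus the dimension of the solution set. The error bound forces $\delta=0$. We add cutting planes in the directions of small curvature found by the conjugate gradient iterations. For every convex function with a Lipschitz Hessian and a minimizer, the new method reaches accuracy $\varepsilon$ after at most $120\,\delta\ln(1/\varepsilon)+C\ln\ln(1/\varepsilon)$ evaluations of the function and its first two derivatives. The constant $C$ depends on the problem and the starting point, but not explicitly on the number of variables. The method needs no problem constants, and it keeps local quadratic convergence under the error bound. For $\delta\ge1$ the leading term is optimal among deterministic methods, up to an absolute factor. The counts assume exact arithmetic and exclude the work of computing centers of the cutting-plane regions.

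**Keywords** Convex minimization · Regularized Newton method · Truncated conjugate gradient strategy · Singular solution · Cutting plane · Evaluation complexity

## 1 Introduction

For $f:R^n\to R$, we study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

under the standing hypotheses of Li and Li [13].

**Assumption A**

(i) Problem (1.1) has a solution. Its solution set is $X$ and its optimal value is $f^*$.

(ii) $f$ is convex and of class $C^2$, with gradient $g$ and Hessian $G$.

(iii) For some $L>0$, we have $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

We shall often use the resulting Taylor estimates

$$\begin{aligned}\|g(x+d)-g(x)-G(x)d\|&\le \tfrac L2\|d\|^2,\\ |f(x+d)-f(x)-g(x)^Td-\tfrac12d^TG(x)d|&\le\tfrac L6\|d\|^3.\end{aligned} \tag{1.2}$$

Newton's method can lose its fast convergence when $G$ is singular on $X$. Li, Fukushima, Qi and Yamashita [12] restored quadratic convergence by regularization, assuming the local error bound

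$$\|g(x)\|\ge M\,\mathrm{dist}(x,X)\quad\text{for all $x$ near } \hat x, \tag{1.3}$$

where $\hat x\in X$ and $M>0$. Li and Li [13] obtained the same rate for a truncated regularized Newton (TRN) method, which solves its linear systems inexactly by conjugate gradients. Without (1.3), their result is that accumulation points are solutions, and no rate is given.

Condition (1.3) permits only the singularity caused by nonuniqueness of the solution. Indeed, by Lemma 3.1 below, the null space $N$ of $G(x)$ is the same for all $x\in X$, and it contains the subspace $V$ parallel to the affine hull of $X$. Put

$$s=\dim N,\qquad \delta=\dim N-\dim V.$$

We call $\delta$ the *defect* of the problem. The error bound implies $\delta=0$. For a simple problem with positive defect, modeled on Problem 3 of [13], take

$$f(x)=\frac12\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+\sum_{i=1}^n\psi(x_i).$$

Here $\psi$ is convex with a Lipschitz second derivative, $\psi(0)=\psi''(0)=0$, and $\psi>0$ elsewhere. Then $\delta=1$ for every $n$. Near zero, $\psi(t)$ may be $t^4$, or even $\exp(-1/t^2)$.

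Later work has gone beyond (1.3) in three ways. The first is to assume a weaker growth condition. Mordukhovich et al. [17] and Lee and Wright [11] prove superlinear convergence when $\mathrm{dist}(x,X)=O(\|g(x)\|^q)$ with $q>1/2$. Davis, Drusvyatskiy and Jiang [6] prove local nearly linear convergence of an adaptive gradient method under fourth-order growth; see also [5].

The second is to assume no growth and seek bounds independent of $n$. Regularized Newton methods reach $f-f^*\le\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations when level sets are bounded [7, 15]. Accelerated methods need $O(\varepsilon^{-2/7})$ evaluations [4, 10], building on [16]. This is optimal when the dimension may grow as $\varepsilon$ decreases [2].

The third is to use cutting planes, which need $O(n\ln(1/\varepsilon))$ evaluations [18, 21]. The work closest to ours is that of Gladin, Alkousa and Gasnikov [9]. They are given a splitting of the variables into a small block and a block in which $f$ is strongly convex. They apply cutting planes to the first block and an inner gradient method to the second. Gladin [8] builds a cutting-plane subspace adaptively from the observed gradients. That approach exploits low-dimensional structure in the gradients, whereas the gradients of our problems may span $R^n$.

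To our knowledge, $O(\varepsilon^{-2/7})$ and $O(n\ln(1/\varepsilon))$ are the best bounds known under Assumption A alone. In this paper we replace $n$ by $\delta$ in the leading term. We construct a TRN method with cuts that reaches accuracy $\varepsilon$, from any starting point, after

$$120\,\delta\ln(1/\varepsilon)+C\ln\ln(1/\varepsilon) \tag{1.4}$$

evaluations at most. One *evaluation* means access to $f$, $g$ and $G$ at one point. No growth condition or splitting is assumed, and the Hessian enters only through products with vectors. The constant $C$ depends on six quantities listed in Sect. 3, including the smallest positive eigenvalue of the Hessian at a solution. The dimension $n$ is not among them. Since $C$ may be large, (1.4) is a result about high accuracy. Near a solution satisfying (1.3), the method takes the unit steps of [13] and converges quadratically. For $\delta\ge1$, no deterministic method improves the order $\delta\ln(1/\varepsilon)$ on all problems with defect $\delta$.

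Section 2 describes the method. Section 3 proves (1.4), a bound on the inner iterations, and local quadratic convergence. Section 4 gives the lower bound.

## 2 The algorithm

At a point $x$, the TRN method [13] applies conjugate gradients to

$$(G(x)+\mu I)d=-g(x),$$

with $\mu$ proportional to $\|g(x)\|$, until the residual is of order $\|g(x)\|^2$. The role of (1.3) is to guarantee $\|d\|=O(\|g(x)\|)$. We test the length of $d$ instead. A long vector $d$ is a direction of small curvature, and we add it to a subspace $U$. Newton steps are then taken in $U^\perp$, while cutting planes determine the component in $U$.

We write $P$ for the orthogonal projector onto the current subspace $U$, and $Q=I-P$. The inner iteration uses a threshold $\theta\in(0,1)$.

**Procedure** $\mathrm{TCG}(H,b,\eta)$. The input is a positive semidefinite matrix $H$, a vector $b\in U^\perp$ and a number $\eta>0$. Apply the conjugate gradient method to

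$$(QHQ+\eta I)p=-b$$

from $p_0=0$. Denote the iterates by $p_i$, and let $r_i=(QHQ+\eta I)p_i+b$. For $i=0,1,\dots$, make the following tests in order.

(a) If $\|p_i\|>\|b\|/\theta$, return the *flat direction* $e=p_i/\|p_i\|$.

(b) If $\|r_i\|\le\eta\|b\|$, return the *step* $d=p_i$.

Stopping on the length of the iterate goes back to Steihaug [20]. Conjugate gradients are also used to detect curvature in [19].

We need two further ingredients. The first is a version of the classical center of gravity rule. Let $\gamma$ be the Gaussian probability measure with covariance $I$ whose mean is the starting point $x_0$. Let $S$ be a polyhedron with $\gamma(S)>0$ and $S+U^\perp=S$. We call $c\in x_0+U$ a *center* of $S$ if

$$\gamma\big(S\cap\{z:a^T(z-c)\ge0\}\big)\ge\tfrac13\gamma(S)\quad\text{for all }a\in U. \tag{2.1}$$

For a log-concave probability density, every closed half-space containing the mean has probability at least $\exp(-1)>1/3$. This is Grünbaum's inequality in the form of [14, Lemma 5.12]. Hence the mean of $\gamma$ conditioned on $S$ is a center. Finding a center is a problem in dimension $\dim U$ that requires no evaluation of $f$; see [3, 14] for sampling techniques. We do not count its cost.

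The second ingredient is a safeguard for the early iterations. Let

$$w_0=x_0,\qquad w_{i+1}=w_i-\lambda_ig(w_i),$$

where $\lambda_i$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $f(w_{i+1})\le f(w_i)-\frac12\lambda_i\|g(w_i)\|^2$. This sequence is computed only as far as it is needed.

Below, $G_k=G(x_k)$ and

$$\varepsilon_k=\exp(-2^k),\qquad \theta_k=\varepsilon_k^{1/40}.$$

In particular, $\varepsilon_{k+1}=\varepsilon_k^2$.

**Algorithm** (Truncated Regularized Newton Method with Cuts (TRNC))

**Initialization** Choose $x_0\in R^n$. Let $x_1$ be the first $w_i$ with $\|g(w_i)\|\le\varepsilon_1$, and put $k=1$.

**Step 0** Put $U=\{0\}$, $S=R^n$ and $\theta=\theta_k$.

**Step 1** If this step has already been executed $4^k$ times for the current $k$, go to Step 5. Otherwise choose a center $c$ of $S$ and compute

$$u=P(c-x_k),\qquad v=\mathrm{TCG}(G_k,QG_ku,\varepsilon_k),\qquad y=x_k+u+v.$$

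**Step 2** If $\|y-x_0\|\le k$ and $f(y)\le f(x_k)+\varepsilon_k^{1/5}$, go to Step 3. Otherwise put

$$\nu=\begin{cases}(y-x_0)/\|y-x_0\|,&\text{if }\|y-x_0\|>k,\\ g(y),&\text{if }\|y-x_0\|\le k.\end{cases}$$

Compute $d=\mathrm{TCG}(G_k,Q\nu,\varepsilon_k)$ and $a=P(\nu+G_kd)$, and go to Step 4.

**Step 3** Put $y_0=y$. For $i=0,\dots,7$, let $b_i=Qg(y_i)$ and do the following.

(a) If $\|g(y_i)\|\le\varepsilon_{k+1}$ and $\|y_i-x_0\|\le k+1$, put $x_{k+1}=y_i$, increase $k$ by one and go to Step 0.

(b) If $\|b_i\|\le\varepsilon_k^5$, put $a=Pg(y_i)$ and go to Step 4.

(c) If $i=7$, go to Step 5. Otherwise compute $d_i=\mathrm{TCG}(G(y_i),b_i,\|b_i\|)$ and $y_{i+1}=y_i+d_i$.

**Step 4** Replace $S$ by $S\cap\{z:a^T(z-c)\le0\}$ and go to Step 1.

**Step 5** Let $x_{k+1}$ be the first $w_i$ with $\|g(w_i)\|\le\varepsilon_{k+1}$. Increase $k$ by one and go to Step 0.

**Flat directions** Whenever TCG returns a flat direction $e$ instead of a step, replace $U$ by $U+\mathrm{span}\{e\}$ and go at once to Step 1.

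We call the work done for one value of $k$ a *cycle*. A *pass* starts at Step 1 and lasts until the next visit to Step 1 or the end of the cycle. A *cut* is an execution of Step 4. Each pass uses at most eight new evaluations and at most eight calls of TCG.

All cut normals lie in $U$, so $S+U^\perp=S$. By (2.1) applied to $-a$, a cut leaves $\gamma(S)>0$. Thus a center always exists. Steps returned by TCG lie in $U^\perp$, and therefore

$$Py=Py_i=Pc. \tag{2.2}$$

Two elementary lemmas close this section.

**Lemma 2.1** *TCG terminates, and its output lies in $U^\perp$. A flat direction satisfies $e^THe<\theta$. A step satisfies*

$$\|d\|\le\frac{\|b\|}\theta,\qquad d^THd\le-b^Td\le\frac{\|b\|^2}\theta,\qquad \|Q(b+Hd)\|\le\frac{2\eta\|b\|}\theta. \tag{2.3}$$

*Proof* The matrix $QHQ+\eta I$ is positive definite and maps $U^\perp$ into itself. So the iterates lie in $U^\perp$, and the residual vanishes after finitely many iterations. As in [13, Lemma 3.1], we have $r_i^Tp_i=0$, that is,

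$$p_i^THp_i+\eta\|p_i\|^2=-b^Tp_i\le\|b\|\|p_i\|.$$

In case (a), division by $\|p_i\|^2$ gives $e^THe<\theta$. In case (b), test (a) has failed, and the first two assertions of (2.3) follow. The third follows from $Q(b+Hd)=r_i-\eta d$ and $\theta<1$. □

**Lemma 2.2** *Let $\bar x\in X$ and $D=\|x_0-\bar x\|$. Then $\|w_i-\bar x\|\le D$ for all $i$. For $\varepsilon\in(0,1)$, a point $w_i$ with $\|g(w_i)\|\le\varepsilon$ is found within $C\varepsilon^{-2}$ evaluations, where $C$ depends only on $L$, $\|G(\bar x)\|$ and $D$.*

*Proof* Convexity and the line search give

$$g(w_i)^T(w_i-\bar x)\ge f(w_i)-f^*\ge\tfrac12\lambda_i\|g(w_i)\|^2.$$

Expanding the square, we obtain $\|w_{i+1}-\bar x\|\le\|w_i-\bar x\|$. All trial points therefore lie in a ball on which $\|G\|$ is at most a constant $\Lambda>0$ determined by the three stated quantities. Hence $\lambda_i\ge\min\{1,1/(2\Lambda)\}$. This bounds the number of trials in each line search. Summing the decreases of $f$ bounds the number of iterations. □

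Consequently every cycle ends, and for all $k\ge1$,

$$\|g(x_k)\|\le\varepsilon_k,\qquad \|x_k-x_0\|\le\max\{k,2D\}. \tag{2.4}$$

It remains to determine the cost of a cycle.

## 3 Convergence of the TRNC method

Without an error bound, a nearly optimal point need not be close to $X$. The first lemma compares curvatures without requiring closeness.

**Lemma 3.1** (i) *Let $x\in X$, $y\in R^n$, $\|e\|=1$, $t\in(0,1]$ and $\rho>0$. Then*

$$e^TG(x)e\le\frac1t\left(e^TG(y)e+L\rho+\frac{2(f(y)-f^*)}{\rho^2}\right)+Lt\|y-x\|. \tag{3.1}$$

(ii) *The null space $N$ of $G(x)$ is the same for all $x\in X$, and $V\subset N$.*

(iii) *If (1.3) holds near some solution, then $\delta=0$.*

*Proof* Let $z=(1-t)x+ty$. By convexity,

$$f(z\pm t\rho e)-f^*\le t\,[f(y\pm\rho e)-f^*].$$

Add these two inequalities, apply (1.2) on both sides, and use $f(z)\ge f^*$. This gives

$$t^2\rho^2e^TG(z)e-\tfrac L3t^3\rho^3\le t\left[2(f(y)-f^*)+\rho^2e^TG(y)e+\tfrac L3\rho^3\right].$$

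Divide by $t^2\rho^2$ and use $\|G(x)-G(z)\|\le Lt\|y-x\|$ to obtain (3.1).

Suppose that $y\in X$ and $G(y)e=0$. Letting $\rho\to0$ and then $t\to0$ in (3.1) gives $e^TG(x)e=0$, so $G(x)e=0$. By symmetry the two null spaces coincide. Since $g$ vanishes on $X$, differentiation at a relative interior point of $X$ gives $V\subset N$.

Finally, suppose that (1.3) holds, and let $e\in N$ be a unit vector. For small $t>0$,

$$Mt\,\mathrm{dist}(e,V)\le M\,\mathrm{dist}(\hat x+te,X)\le\|g(\hat x+te)\|\le Lt^2/2.$$

Hence $e\in V$. □

Fix a point $\bar x$ in the relative interior of $X$. Choose $r\in(0,1]$ such that $\bar x+p\in X$ whenever $p\in V$ and $\|p\|\le r$. Let $D=\|x_0-\bar x\|$. Let $m$ be the smallest positive eigenvalue of $G(\bar x)$, with $m=1$ if $G(\bar x)=0$.

In this section, $C$ denotes positive constants, possibly different at each occurrence, that depend only on

$$L,\quad\|G(\bar x)\|,\quad m,\quad s,\quad r,\quad D. \tag{3.2}$$

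The phrase "$k$ is large" means $k\ge k_0$, where $k_0$ also depends only on (3.2). We repeatedly use the fact that $Ck^j\varepsilon_k^{\alpha}\le\varepsilon_k^{\beta}$ for large $k$, whenever $j$ and $\alpha>\beta$ are fixed.

For large $k$, (2.4) gives $\|x_k-x_0\|\le k$. Moreover, every $x$ with $\|x-x_0\|\le k+1$ satisfies

$$\|x-\bar x\|\le2k,\quad\|G(x)\|\le Ck,\quad\|g(x)\|\le Ck^2,\quad\|g(x)\|^2\le Ck\,(f(x)-f^*). \tag{3.3}$$

To see this, note that $\Lambda_k=\|G(\bar x)\|+4Lk$ bounds $\|G\|$ on the ball of radius $4k$ about $\bar x$. Thus $\|g(x)\|\le2k\Lambda_k$, and the point $x-g(x)/\Lambda_k$ lies in that ball. Its function value is at least $f^*$ and at most $f(x)-\|g(x)\|^2/(2\Lambda_k)$.

We say that $x$ is *good* for cycle $k$ if

$$\|x-x_0\|\le k+1\quad\text{and}\quad f(x)-f^*\le\varepsilon_k^{1/6}.$$

For large $k$ the point $x_k$ is good, because convexity gives $f(x_k)-f^*\le2k\varepsilon_k$.

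**Lemma 3.2** *If $k$ is large, all points $y_i$ in Step 3 are good, and Step 3 never leads to Step 5.*

*Proof* On entering Step 3, we have $\|y_0-x_0\|\le k$ and $f(y_0)-f^*\le2\varepsilon_k^{1/5}$. By (3.3), $\|b_0\|\le Ck^{1/2}\varepsilon_k^{1/10}$.

Put $A=2+L/2$. Whenever a step $d_i$ is returned, (1.2) and (2.3) with $\eta=\|b_i\|$ give

$$\|b_{i+1}\|\le\|Q(b_i+G(y_i)d_i)\|+\tfrac L2\|d_i\|^2\le A\|b_i\|^2/\theta_k^2.$$

The numbers $\beta_i=A\|b_i\|/\theta_k^2$ therefore satisfy

$$\beta_{i+1}\le\beta_i^2,\qquad\beta_0\le Ck^{1/2}\varepsilon_k^{1/20}\le\varepsilon_k^{1/25}.$$

If $i=7$ is reached, then $\|b_7\|\le\beta_7\le\varepsilon_k^{128/25}\le\varepsilon_k^5$. So Step 3 ends at (a) or (b).

We also have $\|d_i\|\le\theta_k\beta_i\le\varepsilon_k^{13/200}$, which gives $\|y_i-x_0\|\le k+1$. Since $g(y_i)^Td_i=b_i^Td_i\le-d_i^TG(y_i)d_i$, (1.2) yields $f(y_{i+1})\le f(y_i)+L\|d_i\|^3/6$. Hence

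$$f(y_i)-f^*\le2\varepsilon_k^{1/5}+\tfrac76L\varepsilon_k^{39/200}\le\varepsilon_k^{1/6}.\qquad\square$$

Thus, for large $k$, TCG is called only with Hessians at good points. This controls both the subspace $U$ and the inner iterations.

**Lemma 3.3** *If $k$ is large, the following statements hold throughout cycle $k$.*

(i) *$\dim U\le s$, and $\|\Pi u\|\ge\|u\|/2$ for all $u\in U$, where $\Pi$ is the orthogonal projector onto $N$.*

(ii) *Every call of TCG ends within $Ck2^k$ iterations.*

*Proof* Let $y$ be good. Taking $x=\bar x$ and $\rho=\varepsilon_k^{1/18}$ in (3.1), we get

$$e^TG(\bar x)e\le\frac{e^TG(y)e+C\varepsilon_k^{1/18}}t+2Lkt\qquad(\|e\|=1,\ 0<t\le1). \tag{3.4}$$

(i) For a flat direction $e$, take $t=\varepsilon_k^{1/80}$. Lemma 2.1 and (3.4) give

$$m\|(I-\Pi)e\|^2\le e^TG(\bar x)e\le Ck\varepsilon_k^{1/80}.$$

So $\|(I-\Pi)e\|^2\le1/(4(s+1))$ for large $k$. The flat directions of one cycle are orthonormal. By the Cauchy–Schwarz inequality, every $u$ in the span of at most $s+1$ of them satisfies $\|(I-\Pi)u\|\le\|u\|/2$. Thus $\Pi$ is injective on this span. Since $\Pi$ has rank $s$, there cannot be $s+1$ flat directions, and (i) follows.

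(ii) Take $t=\min\{1,m/(8Lk)\}$ and put $m_k=mt/4$. If a unit vector $e$ satisfies $e^TG(y)e\le m_k$, then (3.4) gives

$$e^TG(\bar x)e\le m/2+Ck\varepsilon_k^{1/18}<m.$$

Hence $e^TG(y)e>m_k$ for every unit vector $e\in N^\perp$.

The subspace $N^\perp\cap U^\perp$ has codimension at most $s$ in $U^\perp$. It follows that $B=QG(y)Q+\eta I$, restricted to $U^\perp$, has at most $s$ eigenvalues below $m_k$. In every call we have $\varepsilon_k^5\le\eta\le1$, by test (b) of Step 3 and the proof of Lemma 3.2. So all eigenvalues lie in $[\eta,\Lambda_k+1]$.

Let $\kappa=(\Lambda_k+1)/m_k\le Ck^2$. Take the Chebyshev polynomial of degree $l$ for $[m_k,\Lambda_k+1]$, normalized to equal one at zero. Multiply it by the factors $1-\lambda/\lambda_j$ belonging to the eigenvalues $\lambda_j<m_k$. On the spectrum, the product is bounded in absolute value by

$$2\big((\Lambda_k+1)/\eta\big)^s\exp(-l/\sqrt\kappa).$$

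Conjugate gradient iterates minimize the $B$-norm of the error over the Krylov subspaces. Passing from this norm to the residual norm, we obtain

$$\|r_{s+l}\|\le2\big((\Lambda_k+1)/\eta\big)^{s+1/2}\exp(-l/\sqrt\kappa)\,\|b\|.$$

Since $\ln(1/\eta)\le5\cdot2^k$, the right side is at most $\eta\|b\|$ for some $l\le Ck2^k$. □

We next show that the cuts preserve a thin neighborhood of a fixed piece of $X$. Define

$$Z_k=\{\bar x+p+h:\ p\in V,\ \|p\|\le r,\ h\in R^n,\ \|h\|\le\varepsilon_k^3\}.$$

For large $k$, an expansion about $\bar x+p\in X$ shows that every $z\in Z_k$ satisfies

$$\|z-x_0\|\le D+2\le k/2,\qquad f(z)-f^*\le C\varepsilon_k^6\le\varepsilon_k^5. \tag{3.5}$$

**Lemma 3.4** *If $k$ is large, then $(z-x_k)^TG_k(z-x_k)\le Ck^3\varepsilon_k^{1/2}$ for all $z\in Z_k$.*

*Proof* Put $h=z-x_k$, $\varphi(t)=f(x_k+th)$ and $\tau=\varepsilon_k^{1/2}\le1/2$. Then $\|h\|\le2k$, and (2.4) gives $\varphi'(0)\ge-2k\varepsilon_k$. By convexity and (3.5),

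$$\varphi'(\tau)\le\frac{\varphi(1)-\varphi(\tau)}{1-\tau}\le2\varepsilon_k^5.$$

On the other hand, (1.2) gives

$$\varphi'(\tau)-\varphi'(0)\ge\tau h^TG_kh-\tfrac L2\tau^2\|h\|^3.$$

Combining these inequalities proves the assertion. □

The single matrix $G_k$ therefore locates all of $Z_k$ in the directions of large curvature. This is why Step 2 can make a cut without any Newton step.

**Lemma 3.5** *If $k$ is large, every cut in cycle $k$ satisfies $a^T(z-c)<0$ for all $z\in Z_k$.*

*Proof* Fix $z\in Z_k$. Suppose first that the cut comes from Step 3(b). Test (a) has failed and $y_i$ is good, so $\|g(y_i)\|>\varepsilon_k^2$. By (3.3), $f(y_i)-f^*\ge\varepsilon_k^4/(Ck)$. Using (2.2), convexity and (3.5), we obtain

$$a^T(z-c)=g(y_i)^T(z-y_i)-b_i^T(z-y_i)\le\varepsilon_k^5-\frac{\varepsilon_k^4}{Ck}+2k\varepsilon_k^5<0.$$

Now suppose that the cut comes from Step 2. Put $R=\max\{k,\|y-x_0\|\}$. Then $\|z-y\|\le2R$. Since $u\perp v$, we also have $\|u\|\le\|y-x_k\|\le2R$. Let $\zeta=Q(\nu+G_kd)$, so that $a=\nu+G_kd-\zeta$. By (2.2),

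$$a^T(z-c)=\nu^T(z-y)+d^TG_k(z-x_k)-d^TG_k(u+v)-\zeta^T(z-y). \tag{3.6}$$

We estimate the last three terms. The Cauchy–Schwarz inequality for $G_k$, together with (2.3) and Lemma 3.4, gives

$$|d^TG_k(z-x_k)|\le\|\nu\|\theta_k^{-1/2}\cdot Ck^{3/2}\varepsilon_k^{1/4}=Ck^{3/2}\|\nu\|\varepsilon_k^{19/80}.$$

Since $d\in U^\perp$, applying (2.3) to both $d$ and $v$ gives

$$|d^TG_k(u+v)|\le\|d\|\,\|QG_k(u+v)\|\le\frac{\|\nu\|}{\theta_k}\cdot\frac{2\varepsilon_k\|G_k\|\|u\|}{\theta_k}\le CkR\|\nu\|\varepsilon_k^{19/20}.$$

Finally, (2.3) gives $|\zeta^T(z-y)|\le4R\|\nu\|\varepsilon_k^{39/40}$. Since $R\ge k$, (3.6) implies

$$a^T(z-c)\le\nu^T(z-y)+CkR\|\nu\|\varepsilon_k^{19/80}. \tag{3.7}$$

If $\|y-x_0\|>k$, then $\|\nu\|=1$ and $\nu^T(z-y)\le k/2-R\le-R/2$. So the right side of (3.7) is negative for large $k$.

Otherwise $R=k$, $\nu=g(y)$ and $f(y)>f^*+\varepsilon_k^{1/5}$. By convexity, (3.3) and (3.5), the right side of (3.7) is at most

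$$\varepsilon_k^5-\varepsilon_k^{1/5}+Ck^4\varepsilon_k^{19/80}.$$

This is negative for large $k$, because $19/80>1/5$. □

The defect enters through the next lemma. The projection of $Z_k$ onto $U$ is thin in at most $\delta$ directions.

**Lemma 3.6** *If $k$ is large, cycle $k$ ends in Step 3(a) after at most $7.5\,\delta\,2^k+C$ passes.*

*Proof* Consider any moment of the cycle, and let $t=\dim U\le s$. By Lemma 3.5, $S\supset Z_k$, and hence $S\supset Z_k+U^\perp$. We claim that

$$\gamma(S)\ge\varepsilon_k^{3\delta}/C. \tag{3.8}$$

This is clear if $t=0$. Otherwise, $\gamma(S)$ is at least the standard Gaussian measure of $P(Z_k-x_0)$ in $U$. By (3.5), the Gaussian density on this set is at least $(2\pi)^{-s/2}\exp(-(D+2)^2/2)$. It therefore suffices to bound the $t$-dimensional volume of $PZ_k$ from below.

The subspace $W=\{u\in U:\Pi u\in V\}$ has codimension at most $\delta$ in $U$. For $u\in W$, the orthogonal projection of $u$ onto $V$ is $\Pi u$. Its length is at least $\|u\|/2$ by Lemma 3.3(i). Thus the orthogonal projection from $U$ to $V$ has at least $t-\delta$ singular values that are $1/2$ or larger.

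The adjoint of this map is the restriction of $P$ to $V$. By the singular value decomposition, there is a subspace $U_1\subset U$ of codimension at most $\delta$ such that

$$\{Pp:\ p\in V,\ \|p\|\le r\}\supset\{u\in U_1:\|u\|\le r/2\}.$$

Hence $PZ_k$ contains a translate of the product of two balls. One has radius $r/2$ in $U_1$, and the other has radius $\varepsilon_k^3$ in $U\cap U_1^\perp$. The volume of this product is at least $\varepsilon_k^{3\delta}/C$, which proves (3.8).

The strict inequality in Lemma 3.5 shows that $a\ne0$ in every cut. By (2.1), each cut multiplies $\gamma(S)$ by at most $2/3$. Enlarging $U$ does not change $S$. By (3.8), the number of cuts is therefore at most

$$\frac{3\delta\,2^k+C}{\ln(3/2)}\le7.5\,\delta\,2^k+C.$$

At most $s$ passes end with a flat direction, and only the last pass can end in any other way. Since $\delta\le s$, the total is less than $4^k$ for large $k$. So Step 1 does not lead to Step 5. By Lemma 3.2, neither does Step 3. □

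We can now prove the main theorem.

**Theorem 3.7** *Let Assumption A hold, and let $\{x_k\}$ be generated by the TRNC method from any $x_0\in R^n$. Then $g(x_k)\to0$, $f(x_k)\to f^*$, and every accumulation point of $\{x_k\}$ belongs to $X$.*

*Moreover, there is a constant $C$, depending only on the quantities (3.2), with the following property. For every $\varepsilon\in(0,1/20]$, an iterate satisfying*

$$\|g(x_k)\|\le\varepsilon\quad\text{and}\quad f(x_k)-f^*\le\varepsilon$$

*is obtained after at most*

$$120\,\delta\ln(1/\varepsilon)+C\ln\ln(1/\varepsilon) \tag{3.9}$$

*evaluations and at most*

$$C\,\big(1+\delta\ln(1/\varepsilon)\big)\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon) \tag{3.10}$$

*Hessian-vector products.*

*Proof* Put $C_0=1+3D$. By (2.4) and convexity, both $\|g(x_k)\|$ and $f(x_k)-f^*$ are at most $C_0k\varepsilon_k$. This proves the first assertions.

Let $K\ge0$ be the smallest integer with $C_0(K+1)\varepsilon_{K+1}\le\varepsilon$. Then $x_{K+1}$ has the required accuracy. If $K\ge1$, minimality gives $2^K<\ln(1/\varepsilon)+\ln(C_0K)$. Since $\ln\ln(1/\varepsilon)\ge1$, in all cases

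$$K\le C\ln\ln(1/\varepsilon),\qquad2^K\le\ln(1/\varepsilon)+C\ln\ln(1/\varepsilon). \tag{3.11}$$

Consider first the initialization and the cycles $k<k_0$. By Lemma 2.2 and the limit of $4^k$ passes, they use at most $C$ evaluations in total. In these cycles, Hessians are used only at $x_k$ and at points $y_i$ with

$$i\le6,\qquad \|y_0-x_0\|\le k,\qquad \|y_{i+1}-y_i\|\le\|g(y_i)\|/\theta_k.$$

The norms of these Hessians are therefore at most $C$. Also $\eta\ge\varepsilon_{k_0}^5$ in every call of TCG. The usual condition number estimate for conjugate gradients shows that these cycles use at most $C$ Hessian-vector products.

For $k\ge k_0$, Lemma 3.6 shows that cycle $k$ uses at most $60\,\delta\,2^k+C$ evaluations. By Lemma 3.3(ii), it uses at most $C(1+\delta2^k)k2^k$ Hessian-vector products. Summing over $k\le K$, we obtain the totals

$$120\,\delta\,2^K+C(K+1)\qquad\text{and}\qquad C(1+\delta2^K)(K+1)2^K.$$

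Now (3.9) and (3.10) follow from (3.11) and $\delta\le s$. □

For $\delta\ge1$, Theorem 3.7 gives R-linear convergence in the number of evaluations. After $j$ evaluations, the error of the current iterate is at most $\exp(-(1-o(1))\,j/(120\delta))$. The coefficient $1/(120\delta)$ does not involve the dimension, the conditioning or the order of growth of $f$.

The next theorem shows that the local result of [13] is retained. Its step estimate is the standard one from [12].

**Theorem 3.8** *Let Assumption A hold, and let (1.3) hold near $\hat x\in X$. Suppose that $\hat x$ is an accumulation point of $\{x_k\}$, or that $x_0$ is sufficiently close to $\hat x$. Then, from some cycle on, $U=\{0\}$, no cut is made, and each cycle takes at most two Newton steps. These are unit steps of the TRN method of [13], with its two constants $C$ and $C_1$ equal to one. The successive points produced by these steps either reach a solution or converge Q-quadratically to one.*

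*Proof* Let (1.3) hold on the closed ball of radius $\varrho$ about $\hat x$. Let $x$ lie in this ball, with $\eta=\|g(x)\|>0$, and let $\tilde x$ be its projection onto $X$. By (1.2),

$$g(x)=G(x)(x-\tilde x)+h,\qquad\|h\|\le\tfrac L2\|x-\tilde x\|^2.$$

Since $\|x-\tilde x\|\le\eta/M$, it follows that

$$\|(G(x)+\eta I)^{-1}g(x)\|\le\|x-\tilde x\|+\|h\|/\eta\le A_1\eta,\qquad A_1=\frac1M+\frac L{2M^2}.$$

For a positive definite system, the conjugate gradient iterates started at zero increase in norm [20, Theorem 2.1]. So they all have norm at most $A_1\eta$. If $U=\{0\}$ and $\theta\le1/A_1$, then $\mathrm{TCG}(G(x),g(x),\eta)$ returns a step $d$. By its residual test and (1.2),

$$\|d\|\le A_1\|g(x)\|,\qquad\|g(x+d)\|\le A_2\|g(x)\|^2,\qquad A_2=1+A_1+\tfrac L2A_1^2. \tag{3.12}$$

For $\eta\le1/2$, the linear system and the residual test are those of [13] with the stated constants.

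Choose $k_1\ge\max\{1,2D\}$ so that, for all $k\ge k_1$,

$$A_1\theta_k\le1,\qquad A_2\varepsilon_k\le\tfrac12,\qquad A_2^3\varepsilon_k^2\le1,\qquad2A_1\varepsilon_k\le\min\{1,\varrho/2\}.$$

Under either hypothesis there is $k\ge k_1$ with $\|x_k-\hat x\|\le\varrho/2$. For an accumulation point this is immediate. In the other case, $k_1$ can be chosen uniformly for $\|x_0-\hat x\|\le\varrho/2$, and $x_1=\dots=x_{k_1}=x_0$ as soon as $\|g(x_0)\|\le\varepsilon_{k_1}$.

In cycle $k$, Step 1 gives $y=x_k$. By (2.4), Step 2 leads to Step 3. As long as the points stay in the ball, (3.12) shows that each step at least halves the gradient norm. The total length of the steps is then at most $2A_1\varepsilon_k$. By induction, the points do stay in the ball, and within distance $k+1$ of $x_0$.

Because $Q=I$, test (b) of Step 3 cannot hold when test (a) fails. After two steps, the gradient norm is at most $A_2^3\varepsilon_k^4\le\varepsilon_{k+1}$. So the cycle ends in Step 3(a) within two steps. The same induction continues through all later cycles.

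Denote the successive points by $z_l$, and suppose that none is a solution. The steps are summable, so $z_l\to z^*\in X$, and $\|z_l-z^*\|\le2A_1\|g(z_l)\|$. If $A_3$ bounds $\|G\|$ on the ball, then

$$\|z_{l+1}-z^*\|\le2A_1A_2\|g(z_l)\|^2\le2A_1A_2A_3^2\|z_l-z^*\|^2.\qquad\square$$

## 4 A lower bound

We now show that the leading term in (3.9) has the right order. A *deterministic method* evaluates $f$, $g$ and $G$ at points $z_0,z_1,\dots$, each chosen as a function of the earlier answers. Its iterates are counted among these points, and its other computations are unrestricted.

The proof adapts the nested construction of Nemirovsky and Yudin [18] for nonsmooth functions. Smoothing a maximum of affine functions is also a familiar device in lower bounds; see [1]. Here the scales are chosen so that a single function has a Lipschitz Hessian and is hard at every accuracy.

**Theorem 4.1** *Let $1\le\delta\le s\le n$ be integers. For every deterministic method there is a function on $R^n$ satisfying Assumption A, with $\dim N=s$ and defect $\delta$, such that*

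$$f(z_l)-f^*\ge\tfrac12\,512^{-l/\delta}\qquad\text{for all }l\ge0.$$

*In particular, for every $\varepsilon\in(0,1/2)$, the method needs at least $(\delta/7)\ln(1/(2\varepsilon))$ evaluations to reach $f-f^*\le\varepsilon$ on this function.*

*Proof* We first treat the case $n=s=\delta$.

*A family of functions.* Put $q=1/8$. For each level $j\ge0$, let $\sigma^j\in\{-1,1\}^\delta$, and let $\pi_j$ be a permutation of $\{1,\dots,\delta\}$. These will be chosen later. Define

$$c_0=0,\qquad c_{j+1}=c_j-2q^j\sigma^j,\qquad x^*=\lim_{j\to\infty}c_j,\qquad\xi^j(x)=q^{-j}(x-c_j).$$

The *pieces* of level $j$ are the $3\delta$ affine functions

$$q^{3j}\big(\pm\xi^j_i(x)-3\big),\qquad i=1,\dots,\delta, \tag{4.1}$$

$$q^{3j}\Big(1-\frac i{2\delta}+\sigma^j_{\pi_j(i)}\,\xi^j_{\pi_j(i)}(x)\Big),\qquad i=1,\dots,\delta. \tag{4.2}$$

Add to each piece of level $j$ its own random constant $q^{3j}\omega/(100\delta)$. The variables $\omega$ are independent and have a common even $C^\infty$ density supported in $[-1,1]$. Let $F(x)$ be the supremum of all perturbed pieces, and let $f(x)$ be the expectation of $F(x)$.

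We have $\|\xi^j(x^*)+2\sigma^j\|_\infty\le2/7$. So every perturbed piece of level $j$ takes a value in $[-6q^{3j},-q^{3j}/2]$ at $x^*$. Write $\rho=\|x-x^*\|_\infty$, and let $F_j(x)$ be the maximum of the perturbed pieces of level $j$. The gradients of these pieces are the signed coordinate vectors multiplied by $q^{2j}$, and all of them occur in (4.1). Therefore

$$q^{2j}\rho-6q^{3j}\le F_j(x)\le q^{2j}\rho-\tfrac12q^{3j}. \tag{4.3}$$

It follows that $0\le F(x)\le\rho$, and that $F(x)>0$ for $x\ne x^*$. Thus $f$ is finite and convex, with $X=\{x^*\}$ and $f^*=0$.

*Smoothness.* Let $x\ne x^*$, and let $J\ge0$ be the smallest integer with $\rho>12q^J$. By (4.3),

$$F_J(x)>\tfrac12q^{2J}\rho, \tag{4.4}$$

while $F_j(x)\le q^{2J}\rho/64$ for $j>J$. For $j\le J-3$, we have $\rho\le12q^{J-1}<q^j/2$, and hence $F_j(x)<0$. These inequalities persist in a neighborhood of $x$, uniformly in the perturbations. On that neighborhood, $F$ is the maximum of at most $9\delta$ pieces, all with levels between $J-2$ and $J$.

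Locally, then, $f$ is the composition of an affine map and a function $\Psi$ of at most $9\delta$ variables. The linear part of the map has norm $O(q^{2J})$. The function $\Psi$ is the convolution of the maximum function with a smooth product density whose widths are at least $q^{3J}/(100\delta)$.

The maximum function is Lipschitz. Placing one derivative on it and the others on the density, we see that the derivatives of $\Psi$ of order $p$ are $O(q^{3J(1-p)})$. Hence

$$\|\nabla^pf(x)\|=O(q^{J(3-p)}),\qquad p=1,2,3,$$

with constants depending only on $\delta$ and the fixed density. The third derivative is thus bounded away from the point $x^*$, uniformly on $R^\delta\setminus\{x^*\}$. The first two derivatives tend to zero as $x\to x^*$, because then $J\to\infty$. Consequently $f\in C^2$, $G(x^*)=0$, and $G$ is Lipschitz on $R^\delta$. So Assumption A holds, and the defect is $\delta$.

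*Choice of the signs and permutations.* Let $z=z_l$, where $l=j\delta+i-1$ and $1\le i\le\delta$. Suppose that the choices belonging to the earlier evaluations have been made. They determine $c_j$, and hence $\xi=\xi^j(z)$. Among the indices not yet used at level $j$, let $\pi_j(i)$ be one at which the component of $\xi$ has the largest absolute value. Choose the corresponding sign so that $\sigma^j_{\pi_j(i)}\xi_{\pi_j(i)}=|\xi_{\pi_j(i)}|$.

Before perturbation, the $i$th piece in (4.2) is at least $q^{3j}/2$ at $z$. It exceeds each later piece in (4.2) of the same level by at least $q^{3j}/(2\delta)$, whatever the later choices are. The maximum of this piece and the pieces (4.1) is at least

$$q^{3j}\max\{\tfrac12,\|\xi\|_\infty-3\}\ge\tfrac19q^{3j}(1+\|\xi\|_\infty).$$

By (4.3), every perturbed piece of a higher level is at most

$$q^{2j+2}\|z-x^*\|_\infty\le\tfrac1{64}q^{3j}\big(\|\xi\|_\infty+\tfrac{16}7\big)\le\tfrac3{64}q^{3j}(1+\|\xi\|_\infty).$$

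Both gaps exceed $2q^{3j}/(100\delta)$, so they survive the perturbations. All pieces are 1-Lipschitz, so the gaps also persist near $z$. Therefore $f$ is determined in a neighborhood of $z$ by the choices already made. Later choices do not alter the answer given at $z$, and the inductive construction is consistent.

The perturbations have mean zero. Hence $f(z_l)\ge q^{3j}/2\ge\frac12\,512^{-l/\delta}$.

*General $n$ and $s$.* Write $x=(x',x'',x''')\in R^\delta\times R^{s-\delta}\times R^{n-s}$. Use the function $f(x')+\frac12\|x'''\|^2$, and apply the construction to the first components of the points $z_l$. The Hessian has nullity $s$ on the solution set, which has dimension $s-\delta$. The last assertion of the theorem follows from $\ln512<7$. □

By (4.4), these functions grow at least cubically near $X$. By convexity, they satisfy $\mathrm{dist}(x,X)=O(\|g(x)\|^{1/2})$ there. So when convergence is measured in evaluations, no deterministic method extends the superlinear results of [11, 17] from error bounds of order greater than $1/2$ to all problems with an error bound of order $1/2$.

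Theorems 3.7 and 4.1 show that, under Assumption A, the worst-case number of evaluations for a fixed problem with defect $\delta\ge1$ grows like $\delta\ln(1/\varepsilon)$ as $\varepsilon\to0$, up to absolute factors. We have not proved that the whole sequence $\{x_k\}$ converges when the solution is not unique and Theorem 3.8 does not apply. The exponents in the algorithm were chosen to keep the proofs short, and we have not tested the method numerically.
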